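# When Does Kernelized Mutual Information Certify Generalization? A Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information computed from Gaussian kernel matrices has been proposed as a tractable substitute for Shannon's in generalization bounds. A kernel of width $\sigma$ blurs the weights, so the substitute can only be expected to describe weights that carry some noise. We determine how much noise is needed. Holevo's bound shows that variance $\sigma^2/4$ is enough, and we prove that no smaller variance is. Below this threshold, the perturbed weights can memorize the training set while the kernelized mutual information is arbitrarily small. The failure nevertheless sets in very slowly. At variance $(1-\delta)\sigma^2/4$, a small kernelized information controls Shannon's through a power $\theta<1$, and in every fixed dimension the best power satisfies
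$$1-\theta=\exp\Big(-\frac{\pi^2+o(1)}{2\sqrt\delta}\Big)\qquad(\delta\to0).$$
The same expression bounds the additive correction per dimension, for which the standard argument gives about $\delta/2$. For deterministic algorithms the threshold is strictly lower: variance $\sigma^2/6$ suffices in every dimension.

## 1 Introduction

One influential explanation for the success of large neural networks is that an algorithm generalizes when its output retains little information about the training set [Xu and Raginsky, 2017]. This idea applies directly to noisy algorithms such as SGLD [Pensia et al., 2018]. It reaches SGD through a virtual Gaussian perturbation of the weights [Neu et al., 2021; Wang and Mao, 2022; Partohaghighi, 2026]. In both cases the bound involves a Shannon information that is hard to measure in high dimension.

A separate line of research replaces densities by spectra. Sánchez Giraldo et al. [2015] define entropy through the eigenvalues of a kernel matrix, Bach [2023] develops the population theory, and Ospanov and Farnia [2025] study finite-sample convergence. Dong et al. [2023] join the two lines. They state a generalization bound in terms of a kernelized Rényi mutual information of order one, and evaluate it with Gaussian kernel matrices along SGD and SGLD runs.

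It remains unclear what the computed number certifies. The bound of Dong et al. concerns an integral that differs from the operator quantity estimated by kernel matrices (Section 2.2). It also contains a discrepancy term, which their experiments omit. Since the kernel blurs the weights, we ask:

*How much noise must be added to the weights before the kernelized mutual information bounds their generalization error?*

The best answer we know of is a sufficient condition. Holevo's bound [1973] shows that variance $\sigma^2/4$ is enough, and Bach [2023, eq. (8)] gives the corresponding inequality for general kernels on compact sets. The entropy inequality of Frank and Lieb [2012] leads to the same variance. These arguments lose information, and Gaussian examples suggest that $\sigma^2/6$ should suffice. In the language of channel comparison, we are asking when the feature map is *less noisy* than a Gaussian channel [Körner and Marton, 1977; Watanabe, 2012]. To our knowledge, this has not been determined.

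In this paper we locate the threshold and describe the behavior just below it. Our contributions are as follows.

- We show that $\sigma^2/4$ is optimal. At any smaller variance, the generalization bound needs a correction proportional to the dimension $d$.
- At variance $(1-\delta)\sigma^2/4$, we reduce the known correction from about $d\delta/2$ to $d\exp(-(\pi^2/2-o(1))/\sqrt\delta)$. We also find the asymptotics of the optimal Hölder exponent between the two informations, including the constant $\pi^2/2$.
- We prove that deterministic algorithms need no correction at variance $\sigma^2/6$.

## 2 Preliminaries

Logarithms are natural, $N$ and $N'$ are independent standard Gaussian vectors, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Constants $c,C>0$ may change from line to line.

### 2.1 Problem Setting

An algorithm maps an i.i.d. sample $S=(Z_1,\dots,Z_n)$ to weights $W\in\mathbb R^d$. We always assume $\mathbb E\|W\|^2<\infty$. For a loss $\ell$, let $L$ and $L_S$ be the population and empirical risks, and let $\mathrm{gen}(W,S)=\mathbb E[L(W)-L_S(W)]$. The perturbed weights are $W^t=W+\sqrt t\,N$. If $\ell(w,Z)$ is $R$-subgaussian for every $w$, then Xu and Raginsky [2017] give
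$$|\mathrm{gen}(W^t,S)|\le\sqrt{2R^2I(S;W^t)/n}.\tag{1}$$

### 2.2 Operator Entropy and Mutual Information

The kernel $\kappa(w,w')=e^{-\|w-w'\|^2/2\sigma^2}$ has the feature map
$$\varphi_w(y)=\Big(\frac{2}{\pi\sigma^2}\Big)^{d/4}e^{-\|y-w\|^2/\sigma^2}\in L^2(\mathbb R^d).$$
Let $G_W=\mathbb E[\varphi_W\varphi_W^*]$, also written $G_P$ when $W\sim P$. Its Rényi entropy of order one is $H(G_W)=-\mathrm{tr}(G_W\log G_W)$. With $\mathrm{KL}(G\|G')=\mathrm{tr}\,G(\log G-\log G')$, the **kernelized mutual information** is
$$I_\sigma(S;W)=H(G_W)-\mathbb E\,H(G_{W|S})=\mathbb E\,\mathrm{KL}(G_{W|S}\|G_W).$$

We use the following standard facts [Ohya and Petz, 1993]. The entropy is concave, and it is finite under our moment assumption. The divergence is jointly convex, additive on tensor products, and monotone under channels and measurements. For positive operators $G,G'$ of unit trace,
$$\|G^{1/2}-G'^{1/2}\|_2^2\le \mathrm{KL}(G\|G'),\qquad I_\sigma(S;W)\le\mathbb E\,\mathrm{KL}(G_{W|S}\|G').\tag{2}$$

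Proposition 1 of Dong et al. [2023] equates $H(G_W)$ with a constant multiple of $-\mathbb E\log p_W(W+\sigma N/\sqrt2)$. That identity does not hold. For $W\sim\mathcal N(0,v)$ and $v\to0$, the first quantity tends to $0$ and the second to $+\infty$. We study the operator quantity, since it is the one that kernel matrices estimate.

**Remark 1.** One may also put a normalized kernel on the data and use $\mathrm{KL}(G_{S,W}\|G_S\otimes G_W)$. By monotonicity this is at most $I_\sigma(S;W)$, so our counterexamples apply to every data kernel. For a Gaussian data kernel of width $\sigma'$, it is at least $I_\sigma(S+\sigma'N'/2;W)$. Theorem 1 and Theorem 3(a, b) then apply with this perturbed sample in place of $S$.

The following lemma records what was previously available.

**Lemma 1.** *For every $t>0$,*
$$I(S;W^t)\le I_\sigma(S;W)+\frac d2\max\Big\{0,\log\frac{\sigma^2}{4t}\Big\}.$$

Indeed, $\varphi_w^2$ is the density of $w+\sigma N/2$, so the case $t\ge\sigma^2/4$ is Holevo's bound followed by data processing. For $t<t'=\sigma^2/4$, obtain $W^{t'}$ by adding noise to $W^t$. Then $I(S;W^t)-I(S;W^{t'})\le I(W;W^t|W^{t'})\le\frac d2\log(t'/t)$.

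## 3 Kernelized Mutual Information: A Comparison with Shannon's Measure

In this section $S$ is an arbitrary random variable, and
$$t=(1-\delta)\sigma^2/4,\qquad0<\delta<1.$$
Lemma 1 charges about $d\delta/2$ for going slightly below $\sigma^2/4$. The true cost is smaller than every power of $\delta$.

**Theorem 1.** *For each $0<a<\pi^2/2$ there is $\delta_a>0$ with the following property. Let $\delta<\delta_a$, let $d$ be arbitrary, and put $E=d\,e^{-a/\sqrt\delta}$. Then every pair $(S,W)$ satisfies*
$$I(S;W^t)\le I_\sigma(S;W)+E.\tag{3}$$
*If $I_\sigma(S;W)\le1$, then also*
$$I(S;W^t)\le e(1+E)\,I_\sigma(S;W)^{\exp(-E)}.\tag{4}$$

**Remark 2.** The proof trades kernel width for noise continuously, by a calculation related to the quantum de Bruijn identity [König and Smith, 2014; De Palma and Huber, 2018]. The information changes at a rate of the form $\int_{-1}^1(r^2-\delta)\Delta(r)\,dr$. Here $\Delta\ge0$ is a convexity gap of the monotone metrics studied by Lesniewski and Ruskai [1999]. We write it as a squared residual, an idea also used by Carlen and Vershynina [2020]. Because $\Delta$ is analytic, a quadrature rule that skips the negative region $|r|<\sqrt\delta$ is still exponentially accurate.

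The cost is nevertheless positive for every $\delta$.

**Proposition 1.** *For each $\delta\in(0,1)$ there are $\gamma,c>0$ such that, for all large $m$, some compactly supported laws $P_0,P_1$ on $\mathbb R$ satisfy*
$$\mathrm{KL}(G_{P_1}\|G_{P_0})\le m^{-1-\gamma},\qquad\int(\sqrt{p_1}-\sqrt{p_0})^2\ge\frac cm,$$
*where $p_i$ is the density of $P_i*\mathcal N(0,t)$. As $\delta\to0$, one can take $\gamma=\exp(-(\pi^2/2+o(1))/\sqrt\delta)$.*

**Remark 3.** The two laws share a valley-shaped background whose density grows slightly faster than $e^{2w^2/\sigma^2}$. They differ by a small atom at the bottom of the valley. Noise of variance $t$ leaves this atom visible. The kernel barely detects it, because of a finite-interval version of Hardy's uncertainty principle [Hardy, 1933], which we prove in Lemma 5.

Let $\theta_d(\delta)$ be the supremum of those $\theta\in[0,1]$ for which some constant $C$ gives $I(S;W^t)\le C\,I_\sigma(S;W)^\theta$ whenever $W\in\mathbb R^d$ and $I_\sigma(S;W)\le1$. The two results above give matching asymptotics for this exponent.

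**Theorem 2.** *For every $d$ and every $\delta\in(0,1)$, we have $\theta_d(\delta)<1$. For every fixed $d$,*
$$\lim_{\delta\to0}\sqrt\delta\,\log\frac1{1-\theta_d(\delta)}=\frac{\pi^2}2.$$

In particular, below $\sigma^2/4$ no constant multiple of the kernelized information dominates Shannon's, even for a single weight.

## 4 Generalization Bounds with Kernelized Mutual Information

We now ask which corrections $E$ make the bound
$$|\mathrm{gen}(W^t,S)|\le\sqrt{\frac{2R^2\,(I_\sigma(S;W)+E)}n}\tag{5}$$
valid for all learning problems in dimension $d$. The term $E$ plays the role of the discrepancy in Dong et al. [2023].

### 4.1 Randomized Algorithms

**Theorem 3.**

*(a) If $t\ge\sigma^2/4$, then (5) holds with $E=0$.*

*(b) If $t=(1-\delta)\sigma^2/4$, with $a$ and $\delta$ as in Theorem 1, then (5) holds with $E=d\,e^{-a/\sqrt\delta}$.*

*(c) If $0\le t<\sigma^2/4$, there is $C=C(t/\sigma^2)$ with the following property. For all $n\ge1$ and $0<\varepsilon\le1/2$, there are a learning problem with a smooth $[0,1]$-valued loss and an algorithm, in dimension $d\le n\varepsilon^{-C}$, such that*
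$$I_\sigma(S;W)\le\varepsilon n\qquad\text{and}\qquad\mathrm{gen}(W^t,S)\ge1-\varepsilon.$$

**Remark 4.** Part (a) follows from known results, and part (c) shows that it is optimal. Taking $\varepsilon=n^{-2}$ gives almost complete overfitting with $I_\sigma\le1/n$ in polynomial dimension. Taking $\varepsilon=1/4$ and $R=1/2$ forces $E\ge7n/8$. Together with Lemma 1, this shows that for fixed $0<t<\sigma^2/4$ the least valid correction has order $d$ as $d\to\infty$.

**Remark 5.** Suppose an analysis of SGD uses virtual noise of total variance $t$. Then $\sigma=2\sqrt t$ is the largest kernel width that is valid for all algorithms without a correction. If one nat of correction is allowed, part (b) permits $\delta=a^2/\log^2d$ for large $d$, whereas Lemma 1 permits only $\delta=O(1/d)$.

### 4.2 Deterministic Algorithms

The counterexample relies on internal randomness. If $W$ is a function of $S$, as for gradient descent from a fixed initialization, then $I_\sigma(S;W)=H(G_W)$ and less noise is needed.

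**Theorem 4.** *In every dimension, $I(W;W^t)\le H(G_W)$ for all $t\ge\sigma^2/6$. Hence deterministic algorithms satisfy (5) with $E=0$ for all such $t$.*

The proof uses stochastic localization [Eldan, 2013] and the termwise series comparison
$$\frac{\operatorname{artanh}\zeta}{\zeta}=\sum_{j\ge0}\frac{\zeta^{2j}}{2j+1}\ge\frac1{1-\zeta^2/3},\qquad|\zeta|<1.\tag{6}$$

**Remark 6.** For scalar $W\sim\mathcal N(0,v\sigma^2)$, Mehler's formula gives geometric eigenvalues. Their entropy $g(v)$ satisfies $g'(v)=2\zeta\operatorname{artanh}\zeta$, where $\zeta=(1+4v)^{-1/2}$. By (6), $g'(v)\ge1/(2v+1/3)$. Jointly Gaussian scalar pairs therefore satisfy $I(S;W^t)\le I_\sigma(S;W)$ down to $t=\sigma^2/6$, and do not reveal the true threshold. Moreover $g(v)=1+\frac12\log v+o(1)$ as $v\to\infty$, so the inequality in Theorem 4 fails for $t<\sigma^2/e^2$.

## 5 Conclusion

Gaussian-kernel mutual information certifies the generalization of perturbed weights, for all algorithms and without a correction, exactly when the noise variance is at least $\sigma^2/4$. Below this value, the optimal Hölder exponent departs from one at the rate $\exp(-(\pi^2/2+o(1))/\sqrt\delta)$.

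Our statements concern population quantities and do not include estimation error. We have not determined the exact dependence of the additive correction on $\delta$. The optimal variance in the information inequality of Theorem 4 is located only between $\sigma^2/e^2$ and $\sigma^2/6$.

## References

- F. Bach. Information theory with kernel methods. *IEEE Trans. Inf. Theory*, 2023. arXiv:2202.08545.
- E. Carlen and A. Vershynina. Recovery map stability for the data processing inequality. *J. Phys. A*, 2020.
- G. De Palma and S. Huber. The conditional entropy power inequality for quantum additive noise channels. *J. Math. Phys.*, 2018.
- Y. Dong, T. Gong, H. Chen and C. Li. Understanding the generalization ability of deep learning algorithms: a kernelized Rényi's entropy perspective. *IJCAI*, 2023. arXiv:2305.01143.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
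- R. Frank and E. Lieb. Entropy and the uncertainty principle. *Ann. Henri Poincaré*, 2012.
- G. H. Hardy. A theorem concerning Fourier transforms. *J. London Math. Soc.*, 1933.
- A. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. *Probl. Inf. Transm.*, 1973.
- R. König and G. Smith. The entropy power inequality for quantum systems. *IEEE Trans. Inf. Theory*, 2014.
- J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.
- A. Lesniewski and M. B. Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. *J. Math. Phys.*, 1999.
- G. Neu, G. K. Dziugaite, M. Haghifam and D. Roy. Information-theoretic generalization bounds for stochastic gradient descent. *COLT*, 2021.
- M. Ohya and D. Petz. *Quantum Entropy and Its Use*. Springer, 1993.
- A. Ospanov and F. Farnia. Do Vendi scores converge with finite samples? *UAI*, 2025. arXiv:2410.21719.
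- M. Partohaghighi. Information-theoretic generalization bounds for stochastic gradient descent with predictable virtual noise. arXiv:2605.00064, 2026.
- A. Pensia, V. Jog and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. *ISIT*, 2018.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- L. Sánchez Giraldo, M. Rao and J. Principe. Measures of entropy from data using infinitely divisible kernels. *IEEE Trans. Inf. Theory*, 2015.
- L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 2014.
- Z. Wang and Y. Mao. On the generalization of models trained with SGD: information-theoretic bounds and implications. *ICLR*, 2022.
- S. Watanabe. Private and quantum capacities of more capable and less noisy quantum channels. *Phys. Rev. A*, 2012.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

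# Appendix

By rescaling, we take $\sigma=1$ throughout.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Shannon information is the supremum of its values over finite quantizations of $S$, and quantizing $S$ cannot increase $I_\sigma$. We may therefore assume that $S$ takes finitely many values.

Put $\bar\delta=\delta/(1-\delta)$, with $\delta<1/2$. For $0<\tau\le1$, define
$$X_\tau=\tau^{-1/2}\Big(W+\tfrac12\sqrt{(1-\bar\delta)(1-\tau)}\,N\Big),\qquad\chi(\tau)=I_\sigma(S;X_\tau).$$
Since $(1-\bar\delta)(1-\delta)+\delta=1-\delta$, Lemma 1 gives
$$\chi(1)=I_\sigma(S;W),\qquad\chi(\delta)\ge I(S;X_\delta+N'/2)=I(S;W^t).\tag{7}$$

Let $G$ be the operator of $X_\tau$, and let $G_s$ be its operator given $S=s$, so that $\mathbb E_sG_s=G$. For $\tau<1$ these operators are injective. Indeed, the underlying laws have positive densities, and convolution with $\varphi_0$ is injective.

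Fix a coordinate $k$ and let $D=D_k=\partial/\partial y_k$, a real antisymmetric operator. The Fourier transform of $\varphi_x$ shows that $iD$ has a standard normal spectral distribution in each $\varphi_x$, and hence in $G$. In a real eigenbasis of $G$, with eigenvalues $\lambda_i>0$, set
$$q_{ij}=D_{ij}^2\,\frac{\lambda_i+\lambda_j}2,\qquad\zeta_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j},\qquad F_r(G)=2\sum_{i,j}\frac{q_{ij}\zeta_{ij}^2}{1+r\zeta_{ij}}.$$
Then $\sum q_{ij}=\|DG^{1/2}\|_2^2=1$. Define $F_r(G_s)$ in the same way, and let
$$\Delta_k(r)=\mathbb E_sF_r(G_s)-F_r(G).$$
This function is even and holomorphic on $\Omega=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$.

**Lemma 2.** *The function $\chi$ is absolutely continuous on $[\delta,1]$, and almost everywhere*
$$\tau\chi'(\tau)=\frac18\sum_{k=1}^d\int_{-1}^1(r^2-\bar\delta)\,\Delta_k(r)\,dr.$$

*Proof.* Let $\Pi_x=\varphi_x\varphi_x^*$ and $M_k=\mathbb E[X_{\tau,k}\Pi_{X_\tau}]$. We have $\partial_{x_k}\Pi_x=-[D_k,\Pi_x]$. By the chain rule and the heat equation, $G$ is continuously differentiable in trace norm, with
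$$\tau G'=\frac12\sum_k\Big([D_k,M_k]-\frac{1-\bar\delta}4\,[D_k,[D_k,G]]\Big).$$

Drop the index $k$, and let $Q$ be multiplication by $y_k$. Since $(Q+D/2)\varphi_x=x_k\varphi_x$, we have $M=(Q+D/2)G$. The symmetry of $M$ gives
$$M_{ij}=(Q_{ij}+D_{ij}/2)\lambda_j=(Q_{ij}-D_{ij}/2)\lambda_i.$$
Therefore $(\lambda_i-\lambda_j)M_{ij}=\lambda_i\lambda_jD_{ij}$. In particular $D_{ij}=0$ when $\lambda_i=\lambda_j$, and we omit such pairs. Now
$$[D,M]_{jj}=-2\sum_iD_{ij}M_{ij},\qquad[D,[D,G]]_{jj}=2\sum_iD_{ij}^2(\lambda_i-\lambda_j),$$
so
$$(\tau G')_{jj}=-\sum_k\sum_iq_{ij}\,\frac{1-\bar\delta\zeta_{ij}^2}{2\zeta_{ij}}.$$
These sums converge absolutely over $(i,j)$, because $\sum q_{ij}=1$ and
$$\sum_{i,j}|D_{ij}M_{ij}|\le\|DG^{1/2}\|_2\,\|(Q+D/2)G^{1/2}\|_2=(\mathbb EX_{\tau,k}^2)^{1/2}.$$

For $\epsilon>0$, let $f_\epsilon(0)=0$ and $f_\epsilon'(\lambda)=-1-\log(\lambda+\epsilon)$. Symmetrizing in $(i,j)$ gives
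$$\tau\frac d{d\tau}\mathrm{tr}f_\epsilon(G)=-\sum_k\sum_{i,j}q_{ij}\,\frac{1-\bar\delta\zeta_{ij}^2}{4\zeta_{ij}}\,\log\frac{\lambda_i+\epsilon}{\lambda_j+\epsilon}.$$
Every summand is nonnegative and increases as $\epsilon\downarrow0$, while $\mathrm{tr}f_\epsilon(G)\uparrow H(G)<\infty$. Integrate in $\tau$ and apply monotone convergence. It follows that $H(G)$ is absolutely continuous and that the formula holds almost everywhere with $\epsilon=0$.

Finally, $\log(\lambda_i/\lambda_j)=2\operatorname{artanh}\zeta_{ij}$, and direct integration gives
$$\frac{(1-\bar\delta\zeta^2)\operatorname{artanh}\zeta}{2\zeta}=\frac12+\frac14\int_{-1}^1\frac{(r^2-\bar\delta)\,\zeta^2}{1+r\zeta}\,dr.$$
For almost every $\tau$ we have $\sum q_{ij}\zeta_{ij}\operatorname{artanh}\zeta_{ij}<\infty$, which justifies exchanging the sum and the integral. Hence
$$\tau\frac d{d\tau}H(G)=-\frac d2-\frac18\sum_k\int_{-1}^1(r^2-\bar\delta)F_r(G)\,dr.$$
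Subtract the average of the same identity for $G_s$. ∎

Let $\psi(x)=x\log(e/x)$ for $0\le x\le1$, and $\psi(x)=1$ for $x\ge1$. For $r\in\Omega$, let
$$B(r)=\max\Big\{1,\ |r|,\ \max_{-1\le\zeta\le1}|1+r\zeta|^{-1}\Big\}.$$

**Lemma 3.** *Fix $\tau<1$ and $k$, and write $\Delta=\Delta_k$. Then $\Delta\ge0$ on $(-1,1)$. There is an absolute constant $C$ such that, for all $r\in\Omega$ and $r_1\in[1/4,3/4]$,*
$$|\Delta(r)|\le C\,B(r)^7\big(\psi(\chi)+\Delta(r_1)\big).$$

*Proof.* In Steps 1–3, replace $D$ by its compression to finitely many eigenvectors of $G$. Step 4 removes this truncation.

*Step 1: a residual formula.* Define $T_r^sX=(1+r)G_sX+(1-r)XG_s$ and $T_r=\mathbb E_sT_r^s$. These maps are symmetric for the bilinear form $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$, and
$$F_r(G_s)=\langle[D,G_s],(T_r^s)^{-1}[D,G_s]\rangle.$$
Put $Y=T_r^{-1}[D,G]$ and $\eta_s=[D,G_s]-T_r^sY$. Expanding the square gives
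$$\Delta(r)=\mathbb E_s\langle\eta_s,(T_r^s)^{-1}\eta_s\rangle.$$

For a function $f$ on $[-1,1]$, define in the eigenbasis of $G$
$$A^\pm_{ij}=(1\pm\zeta_{ij})f(\zeta_{ij})D_{ij},\qquad A^0_{ij}=\sqrt{1-\zeta_{ij}^2}\,f(\zeta_{ij})D_{ij}.$$
Define a seminorm by
$$|f|_*^2=\mathbb E_s\big\|(T_0^s)^{-1/2}(A^+G_s-G_sA^-)\big\|_2^2.$$
Since $Y_{ij}=-\zeta_{ij}D_{ij}/(1+r\zeta_{ij})$, we have $\eta_s=A^+G_s-G_sA^-$ for the choice $f=f_r:=1/(1+r\zeta)$. In the eigenbasis of $G_s$, the map $T_r^s$ equals $T_0^s$ multiplied entrywise by numbers $1+r\zeta$ with $\zeta\in[-1,1]$. Consequently,
$$|\Delta(r)|\le B(r)|f_r|_*^2\quad(r\in\Omega),\qquad\Delta(r)\ge\tfrac12|f_r|_*^2\quad(-1<r<1).\tag{8}$$

*Step 2: functions vanishing at $\pm1$.* Let $\Xi_s=G_s^{1/2}-G^{1/2}$. Comparing entries shows that $A^+G^{1/2}=G^{1/2}A^0$ and $G^{1/2}A^-=A^0G^{1/2}$. Hence
$$A^+G_s-G_sA^-=(A^+\Xi_s-\Xi_sA^0)\,G_s^{1/2}+G_s^{1/2}(A^0\Xi_s-\Xi_sA^-).$$
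Left or right multiplication by $G_s^{1/2}$, followed by $(T_0^s)^{-1/2}$, is a contraction. So the norm inside $|f|_*$ is at most
$$\|A^+\Xi_s\|_2+\|\Xi_sA^0\|_2+\|A^0\Xi_s\|_2+\|\Xi_sA^-\|_2.$$

Suppose that $f\in C^1$ and $f(\pm1)=0$. Substitute $\zeta=\tanh(w/2)$, so that $w=\log(\lambda_i/\lambda_j)$. Each of the three multipliers defining $A^\pm,A^0$ becomes a function $g$ with
$$|g(w)|+|g'(w)|\le C\|f'\|_\infty e^{-|w|}.$$
By Plancherel and Cauchy–Schwarz, $g(w)=\int\hat g(v)e^{ivw}dv$ with $\|\hat g\|_1\le C\|f'\|_\infty$. The corresponding operator is $\int\hat g(v)\,G^{iv}DG^{-iv}dv$. Minkowski's inequality, with adjoints taken where $\Xi_s$ is on the left, gives
$$|f|_*\le C\|f'\|_\infty\sqrt V,\qquad V=\sup_{v\in\mathbb R}\mathbb E_s\|DG^{iv}\Xi_s\|_2^2.\tag{9}$$

*Step 3: removing the endpoint values.* Choose $c_\pm$ so that $f=f_r-c_+f_{r_1}-c_-f_{-r_1}$ vanishes at $\pm1$. This $2\times2$ system has a uniformly bounded inverse for $r_1\in[1/4,3/4]$. Thus $|c_\pm|\le CB(r)$ and $\|f'\|_\infty\le CB(r)^3$. By (8), (9) and the evenness of $\Delta$,
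$$|\Delta(r)|\le C\,B(r)^7\,(V+\Delta(r_1)).\tag{10}$$

*Step 4: bounding $V$.* The operator $\Gamma=\mathbb E_s\Xi_s^2$ satisfies $\Gamma\preceq2\mathbb E_sG_s+2G=4G$. By (2), $\mathrm{tr}\,\Gamma\le\chi$. The compressions $D^{(j)}$ satisfy
$$\mathbb E_s\|(D^{(j)}-D)G_s^{1/2}\|_2^2=\|(D^{(j)}-D)G^{1/2}\|_2^2\to0.$$
Each $F_r$ is a bounded quadratic form in $D$ for the corresponding norm, so $\Delta(r)$ converges. The quantity $V$ converges too, since $G^{iv}\Gamma G^{-iv}\preceq4G$. Thus (10) and the nonnegativity of $\Delta$ hold for the original $D$.

For $z\ge0$, use $D^*D\preceq z+(D^*D-z)_+$ and the standard normal spectral distribution of $iD$ in $G$. With a scalar $N$, this gives
$$V\le z\chi+4\,\mathbb E(N^2-z)_+\le z\chi+8e^{-z/2}.$$
The choice $z=2\max\{0,\log(1/\chi)\}$ yields $V\le8\psi(\chi)$. ∎

**Lemma 4.** *For each $0<b<\pi$ there is $C_b$ such that, whenever $\bar\delta$ is small enough in terms of $b$,*
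$$\int_{-1}^1(r^2-\bar\delta)\Delta(r)\,dr\ge-C_b\exp\Big(-\frac{\pi b}{2\operatorname{artanh}\sqrt{\bar\delta}}\Big)\psi(\chi).$$

*Proof.* Put $r=\tanh(y/2)$ and
$$\Psi(y)=(r^2-\bar\delta)\Big(\frac{1-r^2}{1-\bar\delta}\Big)^7\Delta(r)\,\frac{1-r^2}2.$$
For real $y$, the seventh power exceeds one exactly where $r^2<\bar\delta$. The integral in the lemma is therefore at least $\int_{\mathbb R}\Psi$.

In the strip $|\mathrm{Im}\,y|\le b$, we have $|\cosh(y/2)|\ge\cos(b/2)\cosh(\mathrm{Re}\,y/2)$. Together with
$$1+r\tanh(w/2)=\frac{\cosh((y+w)/2)}{\cosh(y/2)\cosh(w/2)},$$
this gives $|r|\le C_b$, $|1-r^2|\le C_be^{-|\mathrm{Re}\,y|}$ and $B(r)\le C_be^{|\mathrm{Re}\,y|}$. By Lemma 3,
$$|\Psi(y)|\le C_be^{-|\mathrm{Re}\,y|}\big(\psi(\chi)+\Delta(r_1)\big).$$

Suppose a function is holomorphic in this strip, decays uniformly, and has $L^1$ norm at most $A$ on every horizontal line. Then the trapezoidal rule with step $h$ has error at most $2A/(e^{2\pi b/h}-1)$ [Trefethen and Weideman, 2014, Theorem 5.1]. Hence, for $h\le1$,
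$$\int_{\mathbb R}\Psi\ge h\sum_{j\in\mathbb Z}\Psi\big((j+\tfrac12)h\big)-C_be^{-2\pi b/h}\big(\psi(\chi)+\Delta(r_1)\big).$$

Take $h=4\operatorname{artanh}\sqrt{\bar\delta}$. Every node then has $r^2\ge\bar\delta$, so every term of the sum is nonnegative. For small $\bar\delta$, some node has $r\in[1/4,3/4]$, and we choose this value as $r_1$. Its term is at least $c\,h\,\Delta(r_1)$. This absorbs the error $C_be^{-2\pi b/h}\Delta(r_1)$ once $h$ is small. ∎

*Proof of Theorem 1.* Choose $b<\pi$ with $\pi b/2>a$. By Lemmas 2 and 4, for all sufficiently small $\delta$,
$$-\tau\chi'(\tau)\le\frac{E}{\log(1/\delta)}\,\psi(\chi(\tau))\qquad\text{for almost every }\tau\in[\delta,1].$$
Since $\psi\le1$, integration and (7) give (3).

For (4), we may assume that $S$ and $W$ are dependent. Then $\chi>0$, by Lemma 1 and the injectivity of Gaussian convolution. Put $x_0=\chi(1)\le1$ and $x_1=\chi(\delta)$. The differential inequality gives $\int_{x_0}^{x_1}dx/\psi(x)\le E$. On $(0,1]$, a primitive of $1/\psi$ is $-\log\log(e/x)$. Therefore
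$$\min\{x_1,1\}\le e\,x_0^{\exp(-E)}.$$
Combining this with $x_1\le1+E$ proves (4). ∎

### A.2 Proof of Proposition 1

The classical proof of Hardy's theorem applies the maximum principle in sectors. On a finite interval, we use a sector whose boundary bends slowly toward the real axis.

**Lemma 5.** *There is $\mu_0>0$ with the following property. Let $0<\mu\le\mu_0$, $\nu=\sinh^2(\mu/2)$ and $\rho=e^{\pi^2/(2\mu)}$. Suppose that $u$ is subharmonic on $\mathbb C$, that $u(z)\le(\mathrm{Re}\,z)^2$ everywhere, and that $u(x)\le-\nu x^2$ on $[-\rho,\rho]$. Then $u(0)\le-\mu^2/25$.*

*Proof.* Work in $\Sigma=\{\mu^2<|z|<\rho,\ 0<\arg z<\pi/2\}$. Write $\omega=\frac\mu\pi\log z=\alpha+i\beta$, so that $|\alpha|<\pi/2$ and $0<\beta<\mu/2$. Define
$$\Phi(z)=\frac{\cos(\omega-i\mu)}{\cos\omega}=\cosh\mu+i\sinh\mu\tan\omega,\qquad v(z)=\tfrac12\mathrm{Re}\big[z^2(1-\Phi(z))\big].$$
The function $v$ is harmonic in $\Sigma$. Since $|\cos(\alpha+i\beta)|^2=\cos^2\alpha+\sinh^2\beta$, we have $|\Phi|\ge1$. Moreover,
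$$\arg\Phi=\arctan(\tan\alpha\tanh(\mu-\beta))+\arctan(\tan\alpha\tanh\beta),$$
which has the sign of $\alpha$. For $z=re^{i\phi}$ with $\mu^2\le r\le1$, Taylor expansion gives, uniformly,
$$v(z)=\frac{\mu^2r^2}{2\pi}\Big(\log r\,\sin2\phi-\big(\tfrac\pi2-\phi\big)\cos2\phi\Big)+O(\mu^4).\tag{11}$$

Let $\vartheta=2\arg z+\arg\Phi$, which is continuous on $\overline\Sigma\setminus\{\rho\}$. Let $\mathcal D=\{z\in\Sigma:\vartheta(z)<\pi\}$. This open set contains $\Sigma\cap\{|z|\le1\}$. We have $\vartheta>\pi$ on the imaginary side above $i$, and on the outer arc away from $\rho$. So every boundary point of $\mathcal D$ other than $\rho$ is of one of three kinds.

- If $\vartheta=\pi$, then $v=\frac12(\mathrm{Re}\,z^2+|z|^2|\Phi|)\ge(\mathrm{Re}\,z)^2\ge u$.
- On the real side, $v=\frac12(1-\cosh\mu)x^2=-\nu x^2\ge u$.
- On the inner arc, and on the imaginary side below $i$, both $|v|$ and $(\mathrm{Re}\,z)^2$ are $O(\mu^4)$, by (11).

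Near $\rho$, the function $z^2(1-\Phi)$ equals $ic/(z-\rho)$ plus a bounded function, with $c>0$. The real part of this pole is nonnegative in the upper half-plane, so $u-v$ is bounded above on $\mathcal D$. For subharmonic functions bounded above, the maximum principle allows one exceptional boundary point [Ransford, 1995, Theorem 3.6.9]. Thus $u\le v+O(\mu^4)$ on $\mathcal D$.

The hypotheses are invariant under reflection in either axis, so the same bound holds in all four quadrants. Averaging over the unit circle and using (11),
$$u(0)\le-\frac{\mu^2}{\pi^2}\int_0^{\pi/2}\big(\tfrac\pi2-\phi\big)\cos2\phi\,d\phi+O(\mu^4)=-\frac{\mu^2}{2\pi^2}+O(\mu^4).$$
Since $2\pi^2<25$, the lemma follows. ∎

*Proof of Proposition 1.* Take $\mu=\min\{\mu_0,2\operatorname{arsinh}\sqrt\delta\}$, so that $\nu\le\delta$. For large $\Lambda$, let $Q$ be the measure with density $e^{2(1+\nu)x^2}$ on $[-\Lambda,\Lambda]$. Let $\mathsf d_0$ be the unit mass at $0$, and put
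$$m=Q(\mathbb R)+1,\qquad P_0=\frac{Q+\mathsf d_0}m,\qquad P_1=\frac{Q+2\mathsf d_0}{m+1}.$$
The parameter $m$ takes all large values, and $\log m\sim2(1+\nu)\Lambda^2$.

*Step 1: the atom is visible after smoothing.* Let $n_t$ be the density of $\mathcal N(0,t)$. Since $2(1+\nu)<2/(1-\delta)=1/(2t)$, the convolution $Q*n_t$ is bounded on $[-1,1]$ uniformly in $\Lambda$. For large $m$, we therefore have $p_0\ge c/m$ and $p_1/p_0\ge1+c$ on this interval. This proves the second inequality.

*Step 2: an operator bound.* Let $T=\int\Pi_x\,dQ(x)$, and take $f$ with $\langle f,(I+T)f\rangle\le1$. The function $h(z)=e^{z^2}\int f\varphi_z$ is entire. Since $\|\varphi_z\|=e^{(\mathrm{Im}\,z)^2}$,
$$|h(z)|\le e^{(\mathrm{Re}\,z)^2},\qquad\int_{-\Lambda}^\Lambda|h(x)|^2e^{2\nu x^2}dx\le1.$$
The average $\tilde h(z)=\Lambda^2\int_{1-\Lambda^{-2}}^1h(sz)\,ds$ obeys the first bound and has $\tilde h(0)=h(0)$. It also satisfies $|\tilde h(x)|\le e^2\Lambda e^{-\nu x^2}$ on $[-\Lambda,\Lambda]$. This follows from Cauchy–Schwarz for $|x|\ge1$, and from the first bound for $|x|\le1$.

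Apply Lemma 5 to
$$u(z)=\frac{\rho^2}{\Lambda^2}\log\frac{|\tilde h(\Lambda z/\rho)|}{e^2\Lambda}.$$
It gives $|\langle f,\varphi_0\rangle|\le\eta$, where $\eta=e^2\Lambda\exp(-\mu^2\Lambda^2/(25\rho^2))$. Taking the supremum over $f$,
$$\langle\varphi_0,(I+T)^{-1}\varphi_0\rangle\le\eta^2.\tag{12}$$

*Step 3: the kernel divergence is small.* Put $A_0=T+\Pi_0$ and $A_1=T+2\Pi_0$. Since $A_0\preceq A_1\preceq2A_0$, the operator
$$Y=\log A_1-\log A_0=\int_0^\infty\big[(A_0+\lambda)^{-1}-(A_1+\lambda)^{-1}\big]d\lambda$$
is bounded and positive. The inequality $\mathrm{KL}(G_{P_0}\|G_{P_1})\ge0$ says that $\mathrm{tr}(A_0Y)\le m\log\frac{m+1}m$. Hence
$$\mathrm{KL}(G_{P_1}\|G_{P_0})=\frac{\mathrm{tr}(A_1Y)}{m+1}-\log\frac{m+1}m\le\frac{\langle\varphi_0,Y\varphi_0\rangle}m.$$

Let $r(\lambda)=\langle\varphi_0,(A_0+\lambda)^{-1}\varphi_0\rangle$. From $A_0\succeq\Pi_0$ and (12),
$$r(\lambda)\le\min\Big\{\frac1{1+\lambda},\ \frac{\eta^2}{\min\{1,\lambda\}}\Big\}.$$
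The Sherman–Morrison formula now gives
$$\langle\varphi_0,Y\varphi_0\rangle=\int_0^\infty\frac{r^2}{1+r}\,d\lambda\le\int_0^1\min\Big\{1,\frac{\eta^4}{\lambda^2}\Big\}d\lambda+\int_1^\infty\min\Big\{\eta^4,\frac1{\lambda^2}\Big\}d\lambda\le4\eta^2.$$

Since $1+\nu<2$, for large $\Lambda$ we have $4\eta^2\le m^{-\gamma}$ with
$$\gamma=\frac{\mu^2}{50\rho^2}=\frac{\mu^2}{50}\,e^{-\pi^2/\mu}.$$
As $\delta\to0$ we have $\mu\sim2\sqrt\delta$, which gives the stated asymptotics. ∎

### A.3 Proof of Theorem 2

Let $S$ be a fair bit. Draw the first coordinate of $W$ from $P_S$, and set the other coordinates to zero. By (2) and Proposition 1, $I_\sigma(S;W)\le m^{-1-\gamma}$. With $\bar p=(p_0+p_1)/2$, the Hellinger lower bound on relative entropy gives
$$I(S;W^t)\ge\frac12\sum_{i=0}^1\int(\sqrt{p_i}-\sqrt{\bar p})^2\ge\frac14\int(\sqrt{p_1}-\sqrt{p_0})^2\ge\frac c{4m}.$$
Letting $m\to\infty$ shows that $\theta_d(\delta)\le1/(1+\gamma)<1$. On the other hand, (4) gives $\theta_d(\delta)\ge e^{-E}$. Therefore, for every $a<\pi^2/2$ and all small $\delta$,
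$$\frac\gamma{1+\gamma}\le1-\theta_d(\delta)\le d\,e^{-a/\sqrt\delta}.$$
The limit follows from the asymptotics of $\gamma$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

Parts (a) and (b) follow by combining (1) with Lemma 1 and Theorem 1, respectively.

For (c), fix $t'\in(t,1/4)$ and apply Proposition 1 at variance $t'$. Let $k=\lceil(2m/c)\log(2/\varepsilon)\rceil$. Let $T:\mathbb R^k\to\{0,1\}$ be the likelihood-ratio test between $p_0^{\otimes k}$ and $p_1^{\otimes k}$, with error probability $e_i$ under hypothesis $i$. Then
$$e_0+e_1\le\Big(\int\sqrt{p_0p_1}\Big)^k\le e^{-ck/(2m)}\le\varepsilon/2.$$
Choose $m=\varepsilon^{-C'}$, with $C'$ large enough that Proposition 1 applies and $km^{-1-\gamma}\le\varepsilon$ for all $\varepsilon\le1/2$.

Let $Z$ be uniform on $\{1,\dots,J\}$, where $J=\lceil2n/\varepsilon\rceil$. The algorithm outputs $J$ conditionally independent blocks $W_j\in\mathbb R^k$. Block $j$ has law $P_1^{\otimes k}$ if $j$ occurs in $S$, and law $P_0^{\otimes k}$ otherwise. The dimension is $d=kJ\le n\varepsilon^{-C}$. At most $n$ blocks have the first law, so (2) and additivity give
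$$I_\sigma(S;W)\le\mathbb E\,\mathrm{KL}\big(G_{W|S}\,\big\|\,G_{P_0}^{\otimes d}\big)\le nk\,m^{-1-\gamma}\le\varepsilon n.$$

Use the smooth loss $\ell(w,j)=1-\mathbb E\,T(w_j+\sqrt{t'-t}\,N')$. Then $\mathbb EL_S(W^t)=e_1$ and $\mathbb EL(W^t)\ge(1-n/J)(1-e_0)$. Hence
$$\mathrm{gen}(W^t,S)\ge1-n/J-e_0-e_1\ge1-\varepsilon.\qquad∎$$

### B.2 Proof of Theorem 4

By data processing, it suffices to treat $t=1/6$.

Suppose first that $W$ takes finitely many distinct values $x_a$, with probabilities $p_a>0$. Define
$$K(p,\gamma)_{ab}=\sqrt{p_ap_b}\,e^{-\gamma\|x_a-x_b\|^2/2},\qquad\Phi(p,\gamma)=H(p)-H(K(p,\gamma)),$$
where $H(p)$ is Shannon's entropy. The matrix $K$ is positive definite for $\gamma>0$ and has rank one at $\gamma=0$. At $\gamma=1$, it has the same nonzero spectrum as $G_W$.

Observe $Y_v=vW+B_v$, where $B$ is an independent Brownian motion. The posterior $p(v)$ stays in the open simplex and satisfies
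$$dp_a=p_a\langle x_a-\bar x,\,d\tilde B_v\rangle,$$
where $\bar x$ is the posterior mean and $\tilde B$ is a Brownian motion. We compute the drift of $\Phi(p(v),1-v/6)$ for $v<6$.

For each coordinate $k$, let $X=\mathrm{diag}(x_{a,k}-\bar x_k)$. In an eigenbasis of $K$, put
$$q_{ij}=X_{ij}^2\,\frac{\lambda_i+\lambda_j}2,\qquad\zeta_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j},\qquad U_{ij}=\frac{\operatorname{artanh}\zeta_{ij}}{\zeta_{ij}},$$
with $U_{ij}=1$ when $\zeta_{ij}=0$. Since $\partial_\gamma K=-\frac12\sum_k[X,[X,K]]$,
$$\partial_\gamma H(K)=2\sum_k\sum_{i,j}q_{ij}\zeta_{ij}^2U_{ij}.$$

Next perturb $p_a$ to $p_a(1+\epsilon(x_{a,k}-\bar x_k))$. The second derivative of $H(p)$ at $\epsilon=0$ is $-\mathrm{tr}(KX^2)=-\sum q_{ij}$. The perturbed kernel matrix has the spectrum of $K+\epsilon K^{1/2}XK^{1/2}$, so the second derivative of its entropy is
$$-\sum_{i,j}X_{ij}^2\lambda_i\lambda_j\,\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}=-\sum_{i,j}q_{ij}(1-\zeta_{ij}^2)U_{ij}.$$
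By Itô's formula and (6), the drift equals
$$\frac12\sum_k\sum_{i,j}q_{ij}\Big[\big(1-\zeta_{ij}^2/3\big)U_{ij}-1\Big]\ge0.$$

The process is bounded and continuous on $[0,6]$, so it is a submartingale. Comparing its endpoints gives $H(p)-H(G_W)\le H(W|Y_6)$. This is the claim, because $(W,Y_6/6)$ has the law of $(W,W^{1/6})$.

For a general law $P$, apply the finite case to its empirical measures $\hat P_j$. Concavity gives $\mathbb EH(G_{\hat P_j})\le H(G_P)$. Almost surely $\hat P_j\to P$ weakly, and mutual information is lower semicontinuous under weak convergence of the joint law. Fatou's lemma then gives $I(W;W^{1/6})\le H(G_P)$.

The generalization bound follows from (1) and $I(S;W^t)\le I(W;W^t)$. ∎
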